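# Powers of norm-based measures of discrimination as Hilbertian metrics on $\mathbb R_+$

Claude

*Autonomous unpublished manuscript*

**Abstract — The variation breadth $\mathrm{VB}_{\beta|\beta_0}$ of two non-negative numbers is the normalized difference of their power means of orders $\beta\ge\beta_0>0$. Its square root is known to embed isometrically in Hilbert space when $\beta\ge1$ and $\beta_0\ge\frac12$.**

**We remove both restrictions by adjusting the exponent. The power $\mathrm{VB}_{\beta|\beta_0}^{\sigma}$ is a Hilbertian metric on $\mathbb R_+$, where $\sigma=\min\{\frac12,\beta_0,\frac\beta2\}$ for finite $\beta$ and $\sigma=\min\{1,\beta_0\}$ for $\beta=\infty$. Outside the triangle $\beta_0\le\beta<\min\{1,2\beta_0\}$, no larger power is even a metric. Inside it the best Hilbertian exponent is not determined, but it is shown to be asymptotic to $\sigma$ as $\beta\to0$. For probability distributions we obtain an isometric embedding in $L^{1/\sigma}$.**

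**The results extend Theorem 1 of Topsøe [10] and its sharpening by Fuglede [4]. They also show that the metrics of Österreicher and Vajda [9] of order below $\frac12$ are Hilbertian on $\mathbb R_+$.**

## I. Differences of norms and definite kernels

For $x,y\in\mathbb R_+=[0,\infty)$ put
$$N_\beta(x,y)=(x^\beta+y^\beta)^{1/\beta},\qquad M_\beta=2^{-1/\beta}N_\beta,\qquad N_\infty=M_\infty=\max .$$
Throughout, $0<\beta_0\le\beta\le\infty$ and $\beta_0<\infty$. The *variation breadth* of [10] is
$$\mathrm{VB}=\mathrm{VB}_{\beta|\beta_0}=\frac{M_\beta-M_{\beta_0}}{1/\beta_0-1/\beta}.$$
For $\beta=\beta_0$ it is defined as the limit
$$\mathrm{VB}_{\beta|\beta}(x,y)=M_\beta(x,y)\big(\log2-H(w)\big),\qquad w=\frac{y^\beta}{x^\beta+y^\beta},\tag{1}$$
where $H$ is the binary entropy function. The kernel $\mathrm{VB}$ is symmetric, continuous and homogeneous of degree one. It vanishes exactly on the diagonal and increases with $\beta$, cf. [10]. We write $\kappa=\mathrm{VB}(1,0)$.

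A symmetric real kernel $K$ is *positive definite* if $\sum c_ic_jK(x_i,x_j)\ge0$ for all finite families of points $x_i$ and reals $c_i$. It is *negative definite* if this sum is $\le0$ whenever $\sum c_i=0$. A metric is *Hilbertian* if it embeds isometrically in Hilbert space. We use the following facts from [1, Chapter 3].

- Both classes are convex cones, closed under pointwise limits.
- Products of positive definite kernels are positive definite.
- A non-negative symmetric kernel $d$ which vanishes exactly on the diagonal is a Hilbertian metric if and only if $d^2$ is negative definite. In that case $d^\theta$ is a Hilbertian metric for $0<\theta\le1$.

The first lemma is a variant of Fuglede's theorem [4], and the spectral approach to it is his. We include the proof since we need this particular form.

**Lemma 1.** *Let $1\le\alpha\le\infty$ and $\frac12\le\gamma<\alpha$. On $(0,\infty)$, the kernel $N_\alpha$ is negative definite, and $N_\gamma-N_\alpha$ and $1/N_\gamma$ are positive definite.*

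*Proof.* The last claim follows from
$$\frac1{N_\gamma(x,y)}=\frac1{\Gamma(1/\gamma)}\int_0^\infty e^{-tx^\gamma}e^{-ty^\gamma}\,t^{1/\gamma-1}dt .$$
Put $D_r=N_1-N_{1/r}$. Then $D_0=\min$, $D_1=0$ and $D_2=-2\sqrt{xy}$. For $0<r<2$, $r\ne1$, and $X=x^{1/r}$, $Y=y^{1/r}$,
$$D_r=X^r+Y^r-(X+Y)^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-tX})(1-e^{-tY})\,t^{-1-r}dt.\tag{2}$$
For $r<1$ this follows from $\int_0^\infty(1-e^{-tX})t^{-1-r}dt=\Gamma(1-r)X^r/r$. It extends to $r<2$ by analytic continuation, with $X,Y$ fixed.

Hence $D_r$ is positive definite for $0\le r\le1$, and $-D_r$ is positive definite for $1\le r\le2$. Since $N_\alpha=x+y-D_{1/\alpha}$ and $N_\gamma-N_\alpha=D_{1/\alpha}-D_{1/\gamma}$, only the case $\gamma>1$ of the second claim remains.

Let $0<r<1$. We have
$$\int_0^\infty(1-e^{-tX})\,t^{-r/2+i\tau-1}dt=-\Gamma(-\tfrac r2+i\tau)\,X^{r/2-i\tau}.$$
Apply Plancherel's formula to (2), substitute $\tau=r\omega$ and use $\Gamma(z+1)=z\Gamma(z)$. The result is
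$$D_r(x,y)=\frac{\sqrt{xy}}{2\pi}\int_{\mathbb R}\frac{g_r(\omega)\cos(\omega\log\frac xy)}{\frac14+\omega^2}\,d\omega,\qquad g_r(\omega)=\frac{|\Gamma(z)|^2}{\Gamma(1-r)},$$
with $z=1-\frac r2+ir\omega$. Let $\psi=\Gamma'/\Gamma$. Then
$$\partial_r\log g_r(\omega)=\psi(1-r)-\operatorname{Re}\psi(z)-2\omega\operatorname{Im}\psi(z).$$
The series $\psi(z)=\psi(1)+\sum_{n\ge0}\big(\frac1{n+1}-\frac1{n+z}\big)$ shows that $\operatorname{Re}\psi(z)\ge\psi(1-\frac r2)\ge\psi(1-r)$ and $\omega\operatorname{Im}\psi(z)\ge0$. So $g_r$ decreases in $r$, and $D_{1/\alpha}-D_{1/\gamma}$ is positive definite for $1<\gamma<\alpha<\infty$. The case $\alpha=\infty$ follows in the limit. ∎

The second lemma allows us to change the exponent. Its tools, binomial series and products of kernels, are familiar from the study of infinitely divisible matrices of means, cf. [2].

**Lemma 2.** *Let $U,V$ be symmetric kernels and $c$ a constant with $0<cV\le U\le V$ and $c>0$. Assume that $U$ is negative definite and that $V-U$ and $1/V$ are positive definite. Then $(U^q-c^qV^q)^{1/q}$ is negative definite for every $q\ge1$.*

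*Proof.* Put $W=V-U$ and $z=W/V\in[0,1)$. For $a\ge1$ the series $(1-z)^{1-a}=1+\sum_{j\ge1}e_jz^j$ has non-negative coefficients. Therefore
$$G_a:=U\,(V/U)^a-U=V(1-z)^{1-a}-U=W+\sum_{j\ge1}e_j\,W^j(1/V)^{j-1}$$
is positive definite.

Next, $(1-u)^{1/q}=1-\sum_{k\ge1}b_ku^k$ on $[0,1]$, with $b_k\ge0$. Taking $u=(cV/U)^q$ gives
$$(U^q-c^qV^q)^{1/q}=U-\sum_{k\ge1}b_kc^{qk}(U+G_{qk})=(1-c^q)^{1/q}\,U-\sum_{k\ge1}b_kc^{qk}G_{qk}.$$
The right-hand side is a negative definite kernel minus a positive definite one. ∎

## II. Powers of discrimination in $\mathbb R_+$

Define an exponent $\sigma$ and a triangle $T$ of parameters by
$$\sigma=\begin{cases}\min\{\frac12,\beta_0,\frac\beta2\},&\beta<\infty,\\[2pt] \min\{1,\beta_0\},&\beta=\infty,\end{cases}\qquad T=\big\{(\beta,\beta_0):\ \beta_0\le\beta<\min\{1,2\beta_0\}\big\}.$$

**Theorem 1.** *Let $0<\beta_0\le\beta\le\infty$ and $\beta_0<\infty$.*

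*(i) For $0<s\le\sigma$, the power $\mathrm{VB}_{\beta|\beta_0}^s$ is a Hilbertian metric on $\mathbb R_+$. It is homogeneous of degree $s$ and induces the usual topology.*

*(ii) If $(\beta,\beta_0)\notin T$ and $s>\sigma$, then $\mathrm{VB}_{\beta|\beta_0}^s$ violates the triangle inequality.*

Thus, outside $T$, every power of $\mathrm{VB}$ which is a metric is Hilbertian. Two special cases are the Hilbertian metrics
$$\begin{aligned}
\mathrm{VB}_{1|\frac13}^{1/3}(x,y)&=\Big(\tfrac3{16}\,(x^{1/3}+y^{1/3})(x^{1/3}-y^{1/3})^2\Big)^{1/3},\\
\mathrm{VB}_{\infty|2}(x,y)&=2\max(x,y)-\sqrt{2x^2+2y^2}.
\end{aligned}$$

For $s=\frac12$, part (i) appears in [10] for $\frac12\le\beta_0\le1\le\beta$. It is due to Fuglede [4] for all $\beta\ge1$, $\beta_0\ge\frac12$; see also [5], [6]. The triangle inequality was proved by Endres and Schindelin [3] for $\beta=\beta_0=1$. Österreicher and Vajda [9] proved it when one parameter equals $1$, with exponent $\min\{\frac12,\beta_0\}$.

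To our knowledge, the embeddings with $s=\sigma\ne\frac12$ are new, apart from the trivial case $\mathrm{VB}_{\infty|1}=\frac12|x-y|$. They include an improvement within the range of [10], namely for $\beta=\infty$ and $\frac12<\beta_0<1$. The two tests used for (ii) are standard, cf. Kafka, Österreicher and Vincze [7]. See Okamura [8] for the Jensen–Shannon case.

*Proof of (i), when $\beta<\infty$ or $\beta_0\le\frac12$.* It suffices to show that $\mathrm{VB}^{2\sigma}$ is negative definite, and by continuity we may work on $(0,\infty)$.

Let first $\beta_0<\beta$. Put
$$q=\frac1{2\sigma},\qquad\alpha=q\beta,\qquad\gamma=q\beta_0 .$$
The definition of $\sigma$ gives $q\ge1$, $\alpha\ge1$ and $\gamma\ge\frac12$. With $X=x^{1/q}$ and $Y=y^{1/q}$ we have $M_\beta(x,y)=M_\alpha(X,Y)^q$ and $M_{\beta_0}(x,y)=M_\gamma(X,Y)^q$. Hence $\mathrm{VB}(x,y)^{2\sigma}$ is a positive multiple of
$$\big(N_\alpha(X,Y)^q-c^qN_\gamma(X,Y)^q\big)^{1/q},\qquad c=2^{1/\alpha-1/\gamma}.$$
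Since $cN_\gamma\le N_\alpha\le N_\gamma$, Lemmas 1 and 2 show that this kernel is negative definite.

The case $\beta_0=\beta$ follows by letting $\beta_0\uparrow\beta$, because $\sigma$ does not depend on $\beta_0$ once $\beta_0\ge\beta/2$. The remaining parameters are treated in Section III.

For all parameters, homogeneity is clear. The claim on the topology holds because $\mathrm{VB}(x,y)$ is continuous, is positive for $y\ne x$, and tends to infinity with $y$. ∎

*Proof of (ii).* Taylor expansion, using (1) if $\beta=\beta_0$, gives constants $c_1,c_2>0$ such that, as $y\downarrow0$ and $\delta\to0$,
$$\kappa-\mathrm{VB}(1,y)\sim\begin{cases}c_1y^{\beta_0},&\beta_0<\beta,\\ c_1y^{\beta_0}\log(1/y),&\beta_0=\beta,\end{cases}\qquad\quad \mathrm{VB}(1,1+\delta)\sim c_2|\delta|^\nu .\tag{3}$$
Here $\nu=2$ for $\beta<\infty$ and $\nu=1$ for $\beta=\infty$.

Suppose that $\mathrm{VB}^s$ is a metric. The points $0,y,1$ give $\kappa^s-\mathrm{VB}(1,y)^s\le\kappa^sy^s$, so $s\le\beta_0$. The points $1,\,1+\delta,\,(1+\delta)^2$ give $2^{\nu s}\le2$. Thus, for all parameters,
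$$s\le\min\{\beta_0,1/\nu\}.\tag{4}$$
Outside $T$ this bound equals $\sigma$. ∎

## III. Discrimination based on the maximum norm

We complete the proof of Theorem 1(i). Let $\beta=\infty$ and $\beta_0>\frac12$. The case $\beta_0=1$ is trivial, so we exclude it. Put
$$m=\frac1{\beta_0},\qquad r=\min\{1,m\},\qquad F(z)=\Big(1-\big(\tfrac{1+z}2\big)^m\Big)^{2r/m}.$$
Let $X=x^{\beta_0}$, $Y=y^{\beta_0}$ and $t=|\log(X/Y)|$. Then $\mathrm{VB}(x,y)^{2\sigma}$ is a positive multiple of
$$\max(X,Y)^{2r}F(e^{-t})=F(0)\,(X^{2r}+Y^{2r})-(XY)^r\,k(t),$$
where
$$k(t)=2F(0)\cosh rt-e^{rt}F(e^{-t}).$$
It suffices to show that the even extension of $k$ is a positive definite function on $\mathbb R$. Recall that a continuous integrable function with non-negative Fourier transform is positive definite.

*Case 1: $\frac12<\beta_0<1$.* Here $1<m<2$ and $r=1$. Write $z=e^{-t}$ and $w=\frac{1+z}2$.

Since $F$ is analytic at $0$, $k(t)$ converges exponentially fast to $\ell=-F'(0)>0$. Since $2/m>1$, we have $F(1)=F'(1)=0$, so $k'(0+)=0$. Also $k''(t)=O(t^{2/m-2})$ is integrable at $0$. Hence, in the sense of distributions on $\mathbb R$,
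$$k-k''=\Theta(|t|),\qquad\Theta(t)=zF''(z)-F'(z).$$
Differentiation gives $\Theta'(t)=-z^2F'''(z)$ and
$$z^2F'''(z)=\frac{(m-1)(2-m)}4\Big(\frac zw\Big)^2w^{m-1}(1+w^m)(1-w^m)^{2/m-3}.$$
Each non-constant factor on the right is positive and increasing in $z\in(0,1)$. So $\Theta-\ell$ is decreasing, convex and integrable on $(0,\infty)$, and it tends to $0$.

It is therefore a mixture of triangular functions, and its even extension has a non-negative Fourier transform (Pólya's criterion). Dividing this transform by $1+\lambda^2$ gives the transform of $k-\ell$ at $\lambda$. Thus $k-\ell$ is positive definite, and so is $k$.

*Case 2: $\beta_0>1$.* Here $r=m<1$. The series
$$F(z)=\Big(1-\big(\tfrac{1+z}2\big)^r\Big)^2=\sum_{n\ge0}f_nz^n$$
converges absolutely on the closed unit disc. We have $k(t)=f_0e^{-rt}-\sum_{n\ge1}f_ne^{-(n-r)t}$, so the even extension of $k$ is integrable, with Fourier transform
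$$\hat k(\lambda)=-2\sum_{n\ge0}f_n\frac{n-r}{(n-r)^2+\lambda^2}.$$
Moreover $k(t)=F(0)e^{-rt}+e^{rt}\big(F(0)-F(e^{-t})\big)>0$, because $F$ decreases on $[0,1]$. Hence $\hat k(0)>0$.

For $0\le\theta\le2\pi$ define
$$B(\theta)=-\operatorname{Im}\big(e^{-ir\theta}F(e^{i\theta})\big)=-\sum_{n\ge0}f_n\sin\big((n-r)\theta\big).$$
The elementary integral
$$\int_0^{2\pi}\sin(a\theta)\cosh\big(\lambda(2\pi-\theta)\big)\,d\theta=\frac{a\,(\cosh2\pi\lambda-\cos2\pi a)}{a^2+\lambda^2},$$
applied termwise, yields
$$\int_0^{2\pi}B(\theta)\cosh\big(\lambda(2\pi-\theta)\big)\,d\theta=\tfrac12(\cosh2\pi\lambda-\cos2\pi r)\,\hat k(\lambda).\tag{5}$$
In particular $\int_0^{2\pi}B>0$.

We claim that $B$ changes sign at most once. For $0<\theta<\pi$ and $\varphi=\theta/2$,
$$e^{-ir\theta}F(e^{i\theta})=(e^{-ir\varphi}-\cos^r\varphi)^2=\rho^2e^{-2i\chi},$$
where $\rho>0$ and $\chi\in(0,\pi)$ is determined by
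$$\cot\chi=\frac{\cos r\varphi-\cos^r\varphi}{\sin r\varphi}.$$
By concavity of $\log\cos$,
$$\frac{d}{d\varphi}\cot\chi=\frac r{\sin^2r\varphi}\left(\frac{\cos((1-r)\varphi)}{\cos^{1-r}\varphi}-1\right)\ge0 .$$
So $\chi$ decreases from $\pi/2$ to $r\pi/2$ as $\theta$ runs from $0$ to $\pi$. Since the $f_n$ are real,
$$B(\theta)=\rho^2\sin2\chi\ge0,\qquad B(2\pi-\theta)=\rho^2\sin(2\pi r-2\chi).$$
As $2\pi-\theta$ runs from $\pi$ to $2\pi$, the angle $2\pi r-2\chi$ decreases from $\pi r<\pi$ to $2\pi r-\pi>-\pi$. Hence there is $\theta_0\in[\pi,2\pi]$ with $B\ge0$ on $[0,\theta_0]$ and $B\le0$ on $[\theta_0,2\pi]$.

The weight in (5) is non-increasing in $\theta$. The left-hand side of (5) is therefore at least
$$\cosh\big(\lambda(2\pi-\theta_0)\big)\int_0^{2\pi}B>0 .$$
Thus $\hat k>0$, and Theorem 1 is proved. ∎

## IV. The exceptional triangle

On $T$ we have $\sigma=\beta/2$. By (4), this is within a factor $2$ of the best possible exponent. We do not know the best exponent there, but the next theorem shows that $\sigma$ is asymptotically exact. It also shows that metric powers need no longer be Hilbertian.

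**Theorem 2.** *(i) There is an absolute constant $C$ with the following property. If $(\beta,\beta_0)\in T$ and $\mathrm{VB}^s_{\beta|\beta_0}$ is a Hilbertian metric on $\mathbb R_+$, then*
$$s\le\tfrac12\beta+C\beta^2\log(2/\beta).$$

*(ii) Let $\beta_0\le\frac12$ and $\beta\ge\beta_0$. Then $\mathrm{VB}^{\beta_0}_{\beta|\beta_0}$ is a metric on $\mathbb R_+$ if and only if $1/\beta_0-1/\beta\ge1$.*

For example, if $\beta=\frac32\beta_0$ and $\beta_0$ is small, then $\mathrm{VB}^{\beta_0}$ is a metric which is not Hilbertian. Part (ii) extends the case $\beta=1$ in [9]. The monotone quotient in its proof is the device of [7].

*Proof of (i).* Let $n=\lceil1/\beta\rceil$, so that $2\le n\le2/\beta$. Put $x_j=e^{j/n}$ for $0\le j<n$. For $i\ne j$, monotonicity in $\beta$, formula (1) and Pinsker's inequality give
$$\mathrm{VB}_{\beta|\beta_0}(x_i,x_j)\ge\mathrm{VB}_{\beta_0|\beta_0}(x_i,x_j)\ge\tfrac12\tanh^2\frac{\beta_0}{2n}\ge c\beta^4 .$$
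Here $c>0$ is absolute, because $\beta_0>\beta/2$. On the other hand, $\mathrm{VB}(x_j,0)=\kappa x_j\le e\,2^{-1/\beta}$.

Test the negative definiteness of $\mathrm{VB}^{2s}$ with coefficient $1/n$ at each $x_j$ and coefficient $-1$ at $0$. This gives
$$\Big(1-\frac1n\Big)(c\beta^4)^{2s}\le2\big(e\,2^{-1/\beta}\big)^{2s}.$$
Since $-\log(1-1/n)\le2\beta$, we obtain
$$\Big(\frac{2s}\beta-1\Big)\log2\le2s\log\frac e{c\beta^4}+2\beta .$$
By (4), $s\le\beta$, and the claim follows. ∎

*Proof of (ii).* If $\beta\ge2\beta_0$, the condition holds and Theorem 1 applies. If $\beta=\beta_0$, the condition fails, and by (3) so does the triangle inequality at $0,y,1$ for small $y$.

Let therefore $\beta_0<\beta<2\beta_0$. Put $m=1/\beta_0$, $r=1/\beta>1$ and $\alpha=m/r>1$. In the variables $X=x^{\beta_0}$, $Y=y^{\beta_0}$, the kernel $\mathrm{VB}^{\beta_0}$ is a positive multiple of
$$d=(M_\alpha^m-M_1^m)^{1/m}.$$
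Let $b=d(1,0)=(2^{-r}-2^{-m})^{1/m}$. The condition of the theorem is $r\le m-1$, which is equivalent to $b\ge\frac12$.

As $Y\downarrow0$ we have $d(1,Y)=b-2^{-m}b^{1-m}Y+o(Y)$, while $d(Y,0)=bY$. So the triangle inequality at $0,Y,1$ forces $b\ge\frac12$.

Conversely, assume $r\le m-1$. The derivative of
$$\frac{d(e^t,e^{-t})^m}{\sinh^mt}=\frac{\cosh^r\alpha t-\cosh^mt}{\sinh^mt}\qquad(t>0)$$
has the sign of $\cosh^{m-1}t-\cosh^{r-1}(\alpha t)\cosh((\alpha-1)t)$. Two applications of the convexity of $\log\cosh$ give
$$\cosh^{r-1}(\alpha t)\cosh((\alpha-1)t)\ge\cosh^r\frac{(m-1)t}r\ge\cosh^{m-1}t .$$
Hence, for $X<Y$, the quotient $d(X,Y)/(Y-X)$ is a non-increasing function of $Y/X$. In particular $d(X,Y)\ge b(Y-X)\ge\frac12(Y-X)$.

By continuity, it suffices to check the three triangle inequalities for $0<X<Y<Z$. The monotonicity of the quotient gives $d(X,Z)\le d(X,Y)+d(Y,Z)$ at once. For the other two we use
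$$2\,d(u,v)^{m-1}\,\partial_ud(u,v)=M_\alpha^{m-\alpha}u^{\alpha-1}-M_1^{m-1}.$$
If $u>v$, then $u\ge M_\alpha\ge M_1$ and the right-hand side is non-negative. So $d(X,Y)\le d(X,Z)$.

If $u<v$, then $u\le M_\alpha$ and the right-hand side is at most $M_\alpha^{m-1}-M_1^{m-1}\le d^{m-1}$. So $\partial_ud\le\frac12$, and
$$d(Y,Z)-d(X,Z)\le\tfrac12(Y-X)\le d(X,Y).\qquad∎$$

## V. Powers of discrimination for distributions

Let $(\Omega,\mathcal B,\eta)$ be a $\sigma$-finite measure space. For probability distributions $P,Q$ with densities $f,g$ with respect to $\eta$, put, as in [10],
$$\mathrm{VB}(P,Q)=\int_\Omega\mathrm{VB}(f,g)\,d\eta .$$
Disjoint sets of finite positive measure will be called *letters*. By homogeneity, mixtures of the uniform distributions on letters behave like discrete distributions.

**Theorem 3.** *Let $0<\beta_0\le\beta\le\infty$ and $\beta_0<\infty$.*

*(i) For every finite $p\ge1/\sigma$ there is a map $\Psi$ from these distributions into an $L^p$-space such that*
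$$\mathrm{VB}_{\beta|\beta_0}(P,Q)=\|\Psi(P)-\Psi(Q)\|_p^p .$$

*(ii) If $\Omega$ contains two letters and $(\beta,\beta_0)\notin T$, then $\mathrm{VB}^{1/p}$ is not a metric on distributions for any $0<p<1/\sigma$.*

*(iii) Assume that $\Omega$ contains infinitely many letters and that $\mathrm{VB}$ is not negative definite on $\mathbb R_+$, as is the case whenever $\beta_0<\frac12$. Then no positive power of $\mathrm{VB}$ is a Hilbertian metric on distributions.*

In particular, $\mathrm{VB}_{\infty|\beta_0}$ itself is an $L^1$-metric for all $\beta_0\ge1$. Part (iii) shows that $L^p$ cannot in general be replaced by Hilbert space in (i).

*Proof.* (i) Theorem 1 provides a continuous map $\Phi:\mathbb R_+\to\ell^2$ with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^p=\mathrm{VB}(x,y)$. Sending the unit vectors of $\ell^2$ to suitably normalized independent Gaussian variables gives a linear isometry $J:\ell^2\to L^p(\mathbb P)$. Put
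$$\Psi(P)=J\circ\Phi\circ f\in L^p\big(\eta;L^p(\mathbb P)\big)=L^p(\eta\otimes\mathbb P).$$
Then $\|\Psi(P)\|_p^p=\kappa<\infty$, and integration over $\Omega$ gives the identity.

(ii) Suppose that $\mathrm{VB}^s$ is a metric. For $P=(1,0)$, $Q=(1-y,y)$, $R=(0,1)$ and small $y$, (3) gives
$$\mathrm{VB}(P,R)=2\kappa,\qquad\mathrm{VB}(Q,R)\le2\kappa-\tfrac12c_1y^{\beta_0},\qquad\mathrm{VB}(P,Q)=O(y).$$
Hence $s\le\beta_0$. The distributions $(\frac12+j\delta,\frac12-j\delta)$, $j=0,1,2$, give $s\le1/\nu$ as $\delta\to0$. So (4) holds again, and $s\le\sigma$.

(iii) If $\beta_0<\frac12$, then $\mathrm{VB}^{1/2}$ is not a metric by (4), so $\mathrm{VB}$ is not negative definite.

Under the hypothesis, choose finitely many $x_i\ge0$ and reals $c_i$ with
$$\sum c_i=0,\qquad S:=\sum c_ic_j\mathrm{VB}(x_i,x_j)>0 .$$
For small $\delta>0$ and $a=1,\dots,n$, let $P_{i,a}$ have mass $\delta x_i$ at the letter $0$ and mass $1-\delta x_i$ at the letter $a$. For $a\ne a'$,
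$$\mathrm{VB}(P_{i,a},P_{j,a'})=2\kappa+\delta\big(\mathrm{VB}(x_i,x_j)-\kappa x_i-\kappa x_j\big).$$
Therefore, for any $s>0$,
$$\sum_{i,j}c_ic_j\mathrm{VB}(P_{i,a},P_{j,a'})^{2s}=2s(2\kappa)^{2s-1}S\,\delta+O(\delta^2).$$
Fix $\delta$ so that this is positive, and give $P_{i,a}$ the coefficient $c_i$. The quadratic form of $\mathrm{VB}^{2s}$ then consists of $n(n-1)$ copies of this positive number and $n$ terms with $a=a'$, each independent of $n$. It is positive for large $n$, so $\mathrm{VB}^{2s}$ is not negative definite. ∎
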